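\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\vspace{1ex}\noindent{\bf Proof.}\hspace{0.5em}}{\hfill$\blacksquare$\vspace{1ex}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}

\title{Centralized Triggering on Asymmetric and Reducible Topologies: Worst-case Event Counts and Exact Consensus in Finite Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how few triggers a central scheduler needs to bring $m$ single integrators to consensus under the linear sample-and-hold protocol. The topology is a known, fixed, weighted digraph with a spanning tree, and there is no noise or delay. Simultaneous sampling of all agents is treated first. For fixed $m\ge3$, large spectral condition number $\kappa$ and small $\eps$, the worst-case number of events needed for relative accuracy $\eps$ is shown to have order
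$(\ln\kappa)^{\lfloor(m-3)/2\rfloor}\ln(1/\eps)+(\ln\kappa)^{\lfloor(m-2)/2\rfloor}$.
Then the scheduler, knowing the initial state, is allowed to choose which agents are sampled. From every initial state, exact consensus is reached in finite time with at most two samples per agent after the initial one, and $2m-3$ samples can be necessary. This schedule may have large transients. For all initial states in a cube except an arbitrarily small fraction, $m^2$ samples give exact consensus with an overshoot bound that depends only on $m$ and that fraction. Under such a bound, $m(m-1)/2$ samples can be necessary. Two examples illustrate the results.
\end{abstract}

\section{Introduction}
In the consensus problem, agents that only hear their neighbours must agree on a common value. For single integrators with linear coupling on a fixed digraph, agreement from all initial states occurs exactly when the graph has a spanning tree \cite{OM,RB}.

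Since continuous communication is expensive, event-triggered and self-triggered controllers hold each transmitted value until the next trigger \cite{Tab,NGC}. In \cite{DFJ}, centralized and distributed rules are given for undirected graphs. In \cite{YLC}, Yi, Lu and Chen prove that centralized triggering gives exponential consensus, without Zeno behaviour, on every digraph with a spanning tree. This is the theorem that we improve. Later work supplies distributed rules for digraphs \cite{NC,YLC2} and, for balanced digraphs, a designable minimum inter-event time \cite{BN}. In these results convergence is asymptotic, and the number of events is not compared with the least possible number. In \cite{GMM}, the average inter-sample time of a linear plant is nearly maximized by numerical means. In \cite{SCP}, communication is minimized for approximate consensus on undirected graphs, with a different control law.

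Sampling all agents at once amounts to Richardson's iteration with real positive steps, which is studied for nonsymmetric matrices in \cite{OS}. On undirected graphs, steps equal to the reciprocal Laplacian eigenvalues give finite-time consensus, and Chebyshev steps are optimal when only a spectral interval is known; see \cite{HJOV,YCZ}. A real step cannot annihilate a non-real eigenvalue, so this finite-time method fails on general digraphs. The finite-time methods for digraphs known to us change the protocol. They use nonlinear coupling \cite{WX}, stored past values \cite{SH}, or redesigned time-varying weights \cite{HSJ,CH}.

In this paper we keep the protocol, the weights, the spanning tree hypothesis and the consensus value of \cite{YLC}, and we design only the triggers. Firstly, for the very system of \cite{YLC}, we give a rule whose event count is polylogarithmic in the spectral condition number for a fixed number $m$ of agents. No rule has a smaller worst-case order (Theorems \ref{t1} and \ref{t2}). Secondly, we let the scheduler sample a subset of the agents at each event, as in the broadcast model of \cite{DFJ,NC}. Asymptotic consensus then becomes exact consensus after at most $2m$ samples, which is within three of the worst-case optimum (Theorems \ref{t3} and \ref{t4}). Finally, for initial states satisfying an explicit regularity condition, we show that the worst-case cost of an overshoot bound independent of the weights lies between $m(m-1)/2$ and $m^2$ samples (Theorems \ref{t5} and \ref{t6}). All our rules are centralized and compute their triggering times in advance from exact data.

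Section 2 collects definitions and lemmas. Section 3 treats simultaneous triggering and Section 4 treats selective triggering. Section 5 contains the examples, and Section 6 lists what remains open.

\section{Preliminaries}
Let $\mathcal G$ be a digraph on the agents $1,\dots,m$, $m\ge2$, with weights $a_{ij}\ge0$ and $a_{ii}=0$. If $a_{ij}>0$, there is a link from $j$ to $i$, and $j$ is an in-neighbour of $i$. The Laplacian $L$ has entries $L_{ij}=a_{ij}$ for $i\ne j$ and zero row sums. We write $A=-L$ and $d=\max_i\sum_ja_{ij}$.

\begin{definition}
A root is an agent from which every other agent can be reached along a directed path. The graph has a spanning tree if it has a root.
\end{definition}

\begin{lemma}\label{l1}
Suppose that $\mathcal G$ has a spanning tree. Then zero is an algebraically simple eigenvalue of $A$. There is a vector $\xi\ge0$, supported on the roots, with $\xi^\top A=0$ and $\xi^\top\one=1$, and the range of $A$ is $\mathcal X=\{y:\xi^\top y=0\}$. Every nonzero eigenvalue $\lambda$ of $A$ satisfies
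\[
|\lambda-d|\le d,\qquad \operatorname{Re}\lambda\ge|\lambda|\sin(\pi/m).
\]
\end{lemma}
The last inequality is the Dmitriev--Dynkin bound; see \cite{AC}. The rest follows from the theorems of Perron--Frobenius and Gershgorin; see \cite{RB}. With $\lambda$ ranging over the nonzero eigenvalues, put
\[
\alpha=\min\operatorname{Re}\lambda,\qquad \kappa=\max|\lambda|/\min|\lambda|.
\]
Thus $\alpha$ is the convergence rate under continuous communication.

We study the system
\begin{equation}\label{sys}
\dot x(t)=L\hat x(t),\qquad \hat x(0)=x(0).
\end{equation}
A \emph{sample} of agent $i$ at a time $t>0$ resets $\hat x_i$ to $x_i(t)$, and $\hat x_i$ is constant between samples. An \emph{event} is a time at which some agent is sampled. The transmission at time $0$ is not counted. The value $\nu=\xi^\top x(t)$ is constant. We put $y=x-\nu\one\in\mathcal X$ and $\hat y=\hat x-\nu\one$, so that $\dot y=-A\hat y$.

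\begin{definition}
Triggering is simultaneous if every event samples all agents, as in \cite{YLC}. It is selective if an event may sample any subset. The system reaches exact consensus at $T$ if $x(t)=\hat x(t)=\nu\one$ for all $t\ge T$.
\end{definition}

\noindent{\bf Notations}: $\|\cdot\|$ is the maximum norm or the matrix norm it induces, $\|\cdot\|_1$ is the sum norm, and $e_k$ is the $k$-th unit vector. The letter $C$ denotes positive constants that depend only on $m$.

The next lemma needs no assumption on the eigenvectors of $A$.

\begin{lemma}\label{l2}
Suppose that $\mathcal G$ has a spanning tree, and let $\delta=\frac14\sin^2(\pi/m)$. For a polynomial $f$, let $S$ be the set of nonzero eigenvalues at which $f$ does not vanish to the order of the algebraic multiplicity. There is $C_0\ge1$, depending only on $m$, such that for all $y\in\mathcal X$,
\[
\|f(A)y\|\le C_0\|y\|\max_{\lambda\in S}\ \max_{|z-\lambda|\le\delta|\lambda|}|f(z)|,
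\qquad \alpha\|y\|\le C_0\|Ay\|.
\]
An empty maximum is read as zero.
\end{lemma}
\begin{proof}
Restrict $A$ to the complexification of $\mathcal X$, and let $\mu$ run over its $m-1$ eigenvalues. For $s>0$ the matrix $s(sI-L)^{-1}$ is stochastic, so $\|(sI+A)^{-1}\|\le1/s$. The adjugate $\prod_\mu(z-\mu)\,(zI-A)^{-1}$ is a polynomial in $z$ of degree at most $m-2$. On $[-2r,-r]$ its norm is at most $r^{-1}\prod_\mu(2r+|\mu|)$. Lagrange interpolation at $m-1$ equally spaced points gives the same bound, times $C$, on $|z|=r$. Hence
\begin{equation}\label{res}
\|(zI-A)^{-1}\|\le\frac{C}{|z|}\prod_\mu\frac{2|z|+|\mu|}{|z-\mu|}.
\end{equation}
On $|z|=\alpha/2$ each factor is at most $4$. The maximum principle gives $\|A^{-1}\|\le C/\alpha$, which is the second claim.

For $\lambda\in S$, the numbers $|\mu-\lambda|$ cut $[0,\delta|\lambda|]$ into fewer than $m$ intervals. Take the midpoint of the longest one as the radius of a circle centred at $\lambda$. This circle has distance at least $\delta|\lambda|/(2m)$ from the spectrum, so (\ref{res}) is at most $C/|\lambda|$ on it. Its length is at most $\pi|\lambda|$. All poles of $f(z)(zI-A)^{-1}$ lie in $S$, and the residues add up to $f(A)$. Integrating over the boundary of the union of the discs proves the first claim.
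\end{proof}

We also use the Poincar\'e--Miranda theorem \cite{Kul}.
\begin{lemma}\label{l3}
Let $G$ be a continuous map from a closed box in $\R^n$ to $\R^n$. If each $G_i$ is positive on one face orthogonal to the $i$-th axis and negative on the opposite face, then $G$ has a zero in the interior.
\end{lemma}

\section{Simultaneously triggered control}
Let $0=t_0<t_1<\cdots$ be the triggering times. Then
\begin{equation}\label{step}
y(t)=\big(I-(t-t_k)A\big)y(t_k),\qquad t_k\le t\le t_{k+1}.
\end{equation}
For $m\ge3$ define
\[
\mathcal N(\kappa,\eps)=(1+\ln\kappa)^{\lfloor(m-3)/2\rfloor}\ln(1/\eps)+(1+\ln\kappa)^{\lfloor(m-2)/2\rfloor}.
\]

\subsection{A rule with polylogarithmically many events}
We damp the fast modes by short steps before taking long ones. This idea is familiar from explicit integrators for stiff equations \cite{GK}.

List the nonzero eigenvalues of $A$ with nonnegative imaginary part as $\lambda_1,\dots,\lambda_q$, with multiplicity, so that $\tau_j=\operatorname{Re}\lambda_j/|\lambda_j|^2$ is nonincreasing. By Lemma \ref{l1},
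\begin{equation}\label{tau}
\frac1{2d}\le\tau_j\le\frac1\alpha,\qquad \frac{\tau_1}{\tau_q}\le\frac{\kappa}{\sin(\pi/m)}.
\end{equation}
With $c_j=\operatorname{Re}\lambda_j/|\lambda_j|$ we have $|1-s\tau_j\lambda_j|^2=1-c_j^2s(2-s)$ and $4\delta\le c_j^2\le1$. So $|1-s\tau_j\lambda_j|$ is at most $1-2\delta s$ for $0\le s\le1$, and at most $s$ for $s\ge1$. On the disc $D_j=\{|z-\lambda_j|\le\delta|\lambda_j|\}$ this gives
\begin{equation}\label{disc}
|1-s\tau_jz|\le1-\delta s\quad(0\le s\le1),\qquad |1-s\tau_jz|\le2s\quad(s\ge1).
\end{equation}

Fix $\eps\in(0,1/2]$ and let $b=\ln(C_0/\eps)$. Put $n_j=1$ if $\lambda_j$ is real, and otherwise
\begin{equation}\label{nj}
n_j=\Big\lceil\frac1\delta\Big(b+\sum_{i<j}n_i\ln\frac{2\tau_i}{\tau_j}\Big)\Big\rceil .
\end{equation}
A \emph{sweep} consists of $n_q$ inter-event times of length $\tau_q$, then $n_{q-1}$ of length $\tau_{q-1}$, and so on, ending with $n_1$ of length $\tau_1$. It does not depend on the state.

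\begin{theorem}\label{t1}
Suppose that $\mathcal G$ has a spanning tree, $m\ge3$ and $0<\eps\le1/2$. Trigger system (\ref{sys}) simultaneously by repeating the sweep. Then:
\begin{enumerate}
\item[(i)] all inter-event times lie in $[1/(2d),1/\alpha]$;
\item[(ii)] each sweep multiplies $\|y\|$ by at most $\eps$, and during a sweep $\|y\|$ never exceeds $C_0$ times its starting value;
\item[(iii)] a sweep has at most $C\mathcal N(\kappa,\eps)$ events and lasts at most $C\ln(1/\eps)/\alpha$.
\end{enumerate}
In particular, $x(t)$ and $\hat x(t)$ converge to $\nu\one$ exponentially, with rate at least $\alpha/C$.
\end{theorem}
\begin{proof}
Part (i) is (\ref{tau}). At any time in a sweep, (\ref{step}) shows that $y$ is $f(A)$ times its starting value, where $f$ is a product of factors $1-hz$. Since $f$ is real, it is enough to bound it on the discs $D_j$.

If no step longer than $\tau_j$ has begun, then $|f|\le1$ on $D_j$ by (\ref{disc}). Suppose that such a step has begun, or that the sweep is over. Then all steps of length at most $\tau_j$ are complete. If $\lambda_j$ is real, $f$ vanishes there to its full multiplicity. If not, then on $D_j$,
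\[
|f|\le(1-\delta)^{n_j}\prod_{i<j}(2\tau_i/\tau_j)^{n_i}\le e^{-b}=\eps/C_0 .
\]
Lemma \ref{l2} now gives (ii).

For (iii), put $\ell=1+\ln\kappa$ and $S_j=n_1+\dots+n_j$. For a real $\lambda_j$ we have $S_j=S_{j-1}+1$. For a non-real one, (\ref{tau}) and (\ref{nj}) give $S_j\le C(b+\ell S_{j-1})$. Let $p$ be the number of non-real entries in the list. If $p=0$, then $S_q=m-1$. If $2p=m-1$, there are no real entries and $S_q\le Cb\ell^{p-1}$. If $2\le2p\le m-2$, then $S_q\le C(b\ell^{p-1}+\ell^p)$. As $b\le C\ln(1/\eps)$, each case gives $S_q\le C\mathcal N(\kappa,\eps)$.

Finally, $\ln(2s)\le s$ yields $n_j\tau_j\le C(b\tau_1+\sum_{i<j}n_i\tau_i)$. By induction, $\sum_jn_j\tau_j\le Cb\tau_1\le Cb/\alpha$.
\end{proof}

\begin{remark}
A constant period $h$, as in the last rule of \cite{YLC}, gives consensus from all initial states only if $h<2/\max|\lambda|$. The mode of least modulus then retains a factor of at least $1-2/\kappa$ per event. For large $\kappa$, order $\kappa\ln(1/\eps)$ events are therefore needed. The constants in Theorem \ref{t1} grow quickly with $m$, so the gain concerns fixed $m$ and large $\kappa$.
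\end{remark}

\subsection{A matching lower bound}
The next bound holds for all sequences of triggering times. It therefore covers every simultaneous event-triggered or self-triggered rule, with or without memory.

\begin{theorem}\label{t2}
For each $m\ge3$ there are $c_m,\kappa_m>0$ with the following property. For every $\bar\kappa\ge\kappa_m$ there are a digraph on $m$ agents, with a spanning tree and $\kappa\le\bar\kappa$, and an initial state with $y(0)\neq0$, such that under simultaneous triggering and for $0<\eps\le1/(4m^4)$,
\[
\|y(t)\|\le\eps\|y(0)\|\ \text{ for some }t\le t_N\quad\Longrightarrow\quad N\ge c_m\,\mathcal N(\bar\kappa,\eps).
\]
\end{theorem}
\begin{proof}
(1) \emph{The graph.} Let $p=\lfloor(m-1)/2\rfloor$ and $R=(\bar\kappa/2)^{1/p}$. Throughout, $R$ is large in terms of $m$. Take $p$ directed triangles that share one hub, and give the links of the $j$-th triangle the weight $\beta_j=R^j$. If $m$ is even, add an agent whose only link is one of weight $1$ from the hub. This adds the eigenvalue $1$.

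Give the hub the value $1$, and give the next two agents on triangle $j$ the values $\beta_j/(\beta_j-z)$ and $\beta_j^2/(\beta_j-z)^2$. The equation at the hub shows that a non-real $z$ is an eigenvalue of $A$ whenever
\[
1+\sum_{j=1}^p\frac{\beta_j(2\beta_j-z)}{(\beta_j-z)^2}=0 .
\]
Put $z=R^k\zeta$ and $g=1+2(p-k)$. As $R\to\infty$, the left side tends to $g+(2-\zeta)/(1-\zeta)^2$, locally uniformly in the upper half-plane. The limit vanishes at
\[
\zeta_k=\frac{2g+1+\mathrm i\sqrt{4g-1}}{2g},\qquad |\zeta_k|^2=1+\frac2g .
\]
By Hurwitz's theorem, $A$ has eigenvalues $\mu_k=R^k(\zeta_k+o(1))$ for $k=1,\dots,p$. With their conjugates, and with $1$ when $m$ is even, they exhaust the nonzero spectrum. Since $1<|\zeta_1|<\dots<|\zeta_p|=\sqrt3$, there is $B\ge1$, depending only on $m$, such that
\[
|\mu_1|\ge R,\quad|\mu_{k+1}|\ge R|\mu_k|,\quad|\mu_p|\le2R^p,\quad\operatorname{Im}\mu_k\ge e^{-B}|\mu_k| .
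\]
In particular $\kappa\le\bar\kappa$.

(2) \emph{The initial state.} Choose left eigenvectors $\phi$ with $\|\phi\|_1=1$ for $\mu_1,\dots,\mu_p$, and for $1$ if $m$ is even. Each has an entry of modulus at least $1/m$. So for $x$ uniform in $[-1,1]^m$, the probability that $|\phi^\top x|<m^{-2}$ is at most $1/m$. There are fewer than $m$ such vectors. Hence some $x(0)$ in the cube has $|\phi^\top y(0)|=|\phi^\top x(0)|\ge m^{-2}$ for all of them. Also $\|y(0)\|\le2$.

Write $y(t)=f(A)y(0)$ with $f(z)=\prod_{i=1}^N(1-h_iz)$ and $h_i\ge0$. At each chosen eigenvalue, the hypothesis gives
\begin{equation}\label{small}
|f|\le2m^2\eps\le\sqrt\eps\le1/2 .
\end{equation}

(3) \emph{The gain from one event.} Let $F_k(h)=-\ln|1-h\mu_k|$ and $u_k=h|\mu_k|$. From $|1-h\mu_k|\ge\max\{1-u_k,e^{-B},e^{-B}u_k\}$ we get
\[
F_k(h)\le\min\{2Bu_k,\ B,\ B-\ln u_k\}.
\]
Put $\Lambda=\ln R/(4B)\ge1$ and $F=\sum_k\Lambda^{p-k}F_k$. If $u_k\ge\sqrt R$, then $F_k\le-B\Lambda$.

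The terms of $F$ with $u_k<R^{-1/2}$ total at most $2Bp\Lambda^{p-1}R^{-1/2}\le1$. Let $k$ be the first index with $u_k\ge R^{-1/2}$, if there is one. All later indices $j$ have $u_j\ge\sqrt R$, so their terms are negative. Term $k$ is at most $B\Lambda^{p-k}$, and it is offset by term $k+1$ unless $k=p$. Thus $F(h)\le B+1$ for all $h\ge0$. By (\ref{small}),
\begin{equation}\label{sumF}
(B+1)N\ge\sum_iF(h_i)\ge\tfrac12\Lambda^{p-1}\ln(1/\eps).
\end{equation}
As $\Lambda$ has the order of $\ln\bar\kappa$, this settles odd $m$.

For even $m$ we also need $N\ge\Lambda^p/2$. This is clear if $N\ge\sqrt R/2$. Otherwise some $h_i$ is at least $R^{-1/2}$, because if not, $f(1)\ge1-\sum_ih_i>1/2$, contrary to (\ref{small}). For that step all $u_k\ge\sqrt R$, so $F(h_i)\le-B\Lambda^p$. The sum in (\ref{sumF}) is positive, hence $(B+1)N\ge B\Lambda^p$.
\end{proof}

\section{Selectively triggered control}
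By Theorem \ref{t2}, the worst-case number of simultaneous events is unbounded as $\eps\to0$, and for $m\ge4$ also as $\kappa\to\infty$. Both dependences disappear when the scheduler may leave some agents unsampled. In this section the schedule is computed at time $0$ from $L$ and $x(0)$.

\subsection{Two samples per agent}
Write $y^0=y(0)$ and $Z(t)=\int_0^t\hat y(s)\,ds$, so that $y(t)=y^0-AZ(t)$. Fix a root $r$. By Lemma \ref{l1} there is a vector $z$ with
\[
Az=y^0,\qquad z_r=0 .
\]
Our aim is $Z(T)=z$. Let $\mathcal P=\{i:y_i^0\ne0\}$ and $\mathcal Q=\{i:y_i^0=0,\ z_i\ne0\}$. The remaining agents are never sampled, so for them $Z_i\equiv0=z_i$.

An agent $i\in\mathcal P\cup\mathcal Q$ will be sampled once before $T$, at a time $s_i$. To achieve $Z_i(T)=z_i$, the sampled value and the resulting integral must be
\begin{equation}\label{wZ}
w_i=\frac{z_i-s_iy_i^0}{T-s_i},\qquad Z_i(t)=y_i^0\min\{t,s_i\}+w_i\max\{t-s_i,0\}.
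\end{equation}
We take (\ref{wZ}) as the definition of $w$ and $Z$ in terms of $s=(s_i)$. It describes a solution of (\ref{sys}) exactly when each $w_i$ is the true value of $y_i(s_i)$, that is, when
\begin{equation}\label{G}
G_i(s):=y_i^0+\sum_ja_{ij}\big(Z_j(s_i)-Z_i(s_i)\big)-w_i=0,\qquad i\in\mathcal P\cup\mathcal Q .
\end{equation}
The spanning tree provides the sign conditions needed to solve these equations.

\begin{lemma}\label{l4}
Suppose that $\mathcal G$ has a spanning tree. Let $v\in\R^m$ have support $S$, and suppose that $v$ does not take one common nonzero value on all roots. Then there are an ordering of $S$ and a number $\eta>0$ such that, for all large $M$ and all $i\in S$,
\[
\sum_ja_{ij}\Big(\theta_j\frac{v_j}{v_i}-1\Big)\le-\eta
\]
whenever all $\theta_j\in[0,1]$ and $\theta_j\le1/M$ for the agents $j\in S$ preceding $i$.
\end{lemma}
\begin{proof}
Among the agents of $S$ not yet listed, pick a value of $v$ of largest modulus, and let $S'$ be the set of unlisted agents with this value. Some root lies outside $S'$. A path from it shows that some $i\in S'$ has an in-neighbour outside $S'$. List $i$ next, and repeat.

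If $j\notin S$ or $j$ precedes $i$, the bracket is at most $-1/2$ for large $M$. If $j$ follows $i$, then $|v_j|\le|v_i|$. The bracket is then at most $\max\{0,v_j/v_i\}-1$, which is nonpositive, and negative if $v_j\ne v_i$. So every term is nonpositive, and the in-neighbour found above gives a term bounded away from zero.
\end{proof}

\begin{theorem}\label{t3}
Suppose that $\mathcal G$ has a spanning tree. For every $x(0)$ there is $T_0=T_0(L,x(0))$ such that, for every $T\ge T_0$, system (\ref{sys}) reaches exact consensus at $T$ under a selective schedule that samples each agent at most once in $(0,T)$, at most once at $T$, and never afterwards.
\end{theorem}
\begin{proof}
Assume $y^0\ne0$. Lemma \ref{l4} applies to $v=y^0$, because $\xi^\top y^0=0$ and $\xi$ is supported on the roots. It also applies to the vector equal to $z$ on $\mathcal Q$ and zero elsewhere, because $r\notin\mathcal Q$. Let $k(i)\in\{1,\dots,m\}$ be the position of $i$ in the ordering of $\mathcal P$ or of $\mathcal Q$, and let $\eta$ serve for both. Consider the box $0\le s_i\le b_i$, where
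\[
b_i=M^{k(i)}\quad(i\in\mathcal P),\qquad b_i=T\big(1-M^{-m-k(i)}\big)\quad(i\in\mathcal Q).
\]
We first fix $M$ large and then let $T\to\infty$. For large $T$ the map $G$ is continuous on the box, and $w=o(1)$ uniformly on it.

(1) On the face $s_i=0$ we have $G_i=y_i^0-z_i/T$. This has the sign of $y_i^0$ for $i\in\mathcal P$, and the sign of $-z_i$ for $i\in\mathcal Q$.

(2) Let $i\in\mathcal P$ and $s_i=b_i$. For $j\in\mathcal P$ we have $Z_j(b_i)=\theta_jb_iy_j^0+o(1)$ with $\theta_j=\min\{1,s_j/b_i\}$, and $\theta_j\le1/M$ if $j$ precedes $i$. For $j\notin\mathcal P$ we have $Z_j(b_i)=o(1)$. By Lemma \ref{l4},
\[
\frac{G_i}{b_iy_i^0}\le\frac1M-\eta+o(1)<0 .
\]

(3) Let $i\in\mathcal Q$ and $s_i=b_i$. Here $Z_i(b_i)=0$, and $\sum_ja_{ij}z_j=z_i\sum_ja_{ij}$ because $(Az)_i=0$. Therefore
\[
-\frac{G_i}{z_i}=\sum_ja_{ij}\Big(\frac{z_j-Z_j(b_i)}{z_i}-1\Big)+o(1).
\]
For $j\in\mathcal Q$ we have $z_j-Z_j(b_i)=\theta_jz_j$ with $\theta_j=\min\{1,(T-b_i)/(T-s_j)\}$, and $\theta_j\le1/M$ if $j$ precedes $i$. For $j\in\mathcal P$ and large $T$,
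\[
|z_j-Z_j(b_i)|=|w_j|(T-b_i)\le2\big(|z_j|+M^m|y_j^0|\big)M^{-m-1}.
\]
For all other $j$ the difference is zero. Lemma \ref{l4} gives $-G_i/z_i\le-\eta+O(1/M)+o(1)<0$, where the constant in $O(1/M)$ depends only on $L$ and $y^0$.

So each $G_i$ has opposite signs on its two faces. By Lemma \ref{l3}, (\ref{G}) has a solution with $0<s_i<T$. Sampling at these times gives $y(T)=y^0-Az=0$. Sampling $\mathcal P\cup\mathcal Q$ once more at $T$ makes $\hat y=0$, and the system then stays at rest.
\end{proof}

An agent with $x_i(0)\ne\nu$ must be sampled at least once. So, on every graph and for almost every initial state, Theorem \ref{t3} is within a factor of two of the optimum. In the worst case it is within three samples.

\begin{theorem}\label{t4}
For each $m\ge2$ there are a digraph with a spanning tree and an initial state for which exact consensus requires at least $2m-3$ samples.
\end{theorem}
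\begin{proof}
Let $a_{21}=1$ and $a_{i2}=1$ for $i\ge3$, with no other links. Let $x(0)=(0,1,-\frac12,\dots,-\frac12)^\top$. Then $\nu=0$ and $Z_1\equiv0$. The condition $y(T)=0$ forces $Z_2(T)=1$ and $Z_i(T)=1/2$ for $i\ge3$. For these $i$, the held value $\hat y_i$ starts negative, is positive at some time and ends at zero, which takes two samples. Agent $2$ needs one.
\end{proof}

\subsection{Transients bounded independently of the weights}
Theorem \ref{t3} does not control the overshoot, the settling time or the spacing of the events. We now control all three, by ordering the agents through Gaussian elimination.

Let $A^{(1)}=A$. Given $A^{(k)}$, indexed by $k,\dots,m$, relabel these agents so that $d_k=A^{(k)}_{kk}$ is its largest diagonal entry. Let $A^{(k+1)}$ be the Schur complement of that entry. Each $A^{(k)}$ has zero row sums, nonpositive off-diagonal entries and rank $m-k$, and elimination does not increase any diagonal entry. Hence
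\[
d=d_1\ge\dots\ge d_{m-1}>d_m=0,
\]
and each step adds the pivot row to the later rows with multipliers in $[0,1]$. We obtain
\begin{equation}\label{LU}
WA=\operatorname{diag}(d_1,\dots,d_m)\,U .
\end{equation}
Here $W\ge0$ is unit lower triangular, $\|W\|\le2^m$, and the entries of $W^{-1}$ have modulus at most $1$. The matrix $U$ is unit upper triangular. For $k<m$ its $k$-th row is $(e_k-p_k)^\top$, where $p_k$ is a probability vector on $\{k+1,\dots,m\}$.

Put $\Gamma=m2^m$, and for $k<m$ let $A_k$ be the leading $k\times k$ block of $A$. Back substitution in (\ref{LU}) gives
\begin{equation}\label{inv}
\|A_k^{-1}\|\le\Gamma/d_k,\qquad -A_k^{-1}[A_{ij}]_{i\le k<j}\ \text{ is a stochastic matrix}.
\end{equation}

\begin{definition}
Let $0<\sigma\le1$. The initial state is $\sigma$-regular if $y(0)\ne0$ and $|x_k(0)-p_k^\top x(0)|\ge\sigma\|y(0)\|$ for all $k<m$.
\end{definition}
If $x(0)$ is uniform in $[-1,1]^m$, then $\|y(0)\|\le2$. Conditioning on the coordinates other than $x_k(0)$ shows that the $k$-th inequality fails with probability at most $2\sigma$. So, whatever the weights, all but a fraction $2m\sigma$ of the cube is $\sigma$-regular.

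The main step is to steer the first $k$ agents to a prescribed target.

\begin{lemma}\label{l5}
For $1\le k<m$, $0<\sigma\le1$ and $R\ge1$ there is $K=K(m,\sigma,k,R)$ with the following property. Let $\mathcal G$ have a spanning tree, and let $x(0)$ be $\sigma$-regular with $\|y(0)\|=1$. Let $T\ge K/d_k$, and let $v\in\R^k$ satisfy $\|v\|\le RTd_k$. Then there is a schedule on $(0,T)$, with $2k$ events and at most $k(k+1)$ samples, all of agents $1,\dots,k$, such that
\[
y_i(T)=v_i,\qquad|y_i(t)|\le K+\|v\|\qquad(i\le k,\ 0\le t\le T).
\]
The events, together with $0$ and $T$, are at least $1/(2d)$ apart.
\end{lemma}
\begin{proof}
We use induction on $k$. The agents after $k$ hold their initial values. Let $y^*\in\R^k$ be the corresponding equilibrium of the first $k$ agents. By (\ref{LU}) and (\ref{inv}), $y_k^*=p_k^\top y(0)$ and $\|y^*\|\le1$. The deviation $\chi=(y_1,\dots,y_k)^\top-y^*$ and its held value $\hat\chi$ satisfy
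\[
\dot\chi=-A_k\hat\chi,\qquad\|\chi(0)\|\le2,\qquad|\chi_k(0)|\ge\sigma .
\]

(1) \emph{Reaching a hyperplane.} Let $\omega\in\R^k$ consist of the first $k$ entries of row $k$ of $W$. Then $\omega\ge0$, $\omega_k=1$, $\|\omega\|_1\le\Gamma$ and $\omega^\top A_k=d_ke_k^\top$. Until agent $k$ is sampled, and whatever the earlier agents do,
\begin{equation}\label{lin}
\omega^\top\chi(t)=\omega^\top\chi(0)-td_k\chi_k(0).
\end{equation}
Let $t'=\Theta/d_k$, where $\Theta\ge4\Gamma/\sigma$ will be fixed in step (2). If $k>1$, we also require $\Theta\ge K(m,\sigma,k-1,13)$. The value $c$ of (\ref{lin}) at $t'$ satisfies $\sigma\Theta/2\le|c|\le3\Theta$.

We claim that every $u$ with $\omega^\top u=c$ and $\|u\|\le12\Theta$ can be reached as $\chi(t')$. For $k=1$ no sample is needed. For $k>1$ we have $\|y^*+u\|\le13\Theta\le13t'd_{k-1}$, so the induction hypothesis steers the first $k-1$ coordinates. Equation (\ref{lin}) then gives $\chi_k(t')=u_k$. The induction hypothesis and (\ref{lin}) also give $\|\chi(t)\|\le C\Theta$ on $[0,t']$.

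(2) \emph{Two more events.} Put $\eta=1/(64\Gamma)$ and $M=256\Gamma^2$. Let $j$ be the largest index in $\{2,\dots,k\}$ with $d_{j-1}\ge Md_j$, or $j=1$ if there is none. Let
\[
F=\{1,\dots,j-1\},\qquad S=\{j,\dots,k-1\},\qquad g=A^{(j)}_{kk}.
\]
Either set may be empty. We have $d_k\le g\le d_j\le M^md_k$.

Sample agents $1,\dots,k$ at $t'$. Then sample the agents of $F\cup\{k\}$ at $t'+h$, where $1/2\le hg\le2\Gamma$. Let $P$ be the coordinate projection onto $F\cup\{k\}$, and let $T'=T-t'-h$. If $\chi(t')=u$, then
\[
\chi(T)=(I-hA_k)u-T'A_k(I-hPA_k)u .
\]
Given $\omega^\top u=c$, the requirement $\chi(T)=v-y^*$ is equivalent to the homogeneous equation
\begin{equation}\label{hom}
(I+E_h)u=hPA_ku,\qquad E_h=\frac1{T'}\Big(hI-A_k^{-1}+\frac1cA_k^{-1}(v-y^*)\omega^\top\Big).
\end{equation}
If $K\ge2(\Theta+2\Gamma)$, then $T'\ge T/2$ and $\|v-y^*\|\le2RTd_k$. By (\ref{inv}),
\[
\|E_h\|\le\frac{6\Gamma}K+\frac{8R\Gamma^2}{\sigma\Theta}.
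\]
Fix $\Theta$, and then $K$, depending only on $m,\sigma,k,R$, so that $\|E_h\|\le\eta$.

(3) \emph{Solving (\ref{hom}).} We first look for a solution with $u_k=1$. The rows in $S$ and $F$ read
\[
u_S=-(E_hu)_S,\qquad u_F=H\binom{u_S}{1}+h^{-1}A_{j-1}^{-1}\big((I+E_h)u\big)_F,
\]
where $H=-A_{j-1}^{-1}A_{F,S\cup\{k\}}$. By (\ref{inv}), $H\ge0$, $\|H\|\le1$ and $\|h^{-1}A_{j-1}^{-1}\|\le2\Gamma/M=\eta/2$. Substituting the first equation into the second, and appending $u_k=1$, gives a system $u=u^0+E_h'u$ with $\|E_h'\|\le2\eta$. Here $u^0$ does not depend on $h$, its entries lie in $[0,1]$, and $u^0_k=1$. The unique solution is continuous in $h$ and satisfies
\[
\|u\|\le2,\qquad\|u-u^0\|\le4\eta,\qquad\|u_S\|\le2\eta .
\]

It remains to satisfy row $k$. For $j\le i\le k$, the first $j-1$ elimination steps supply a vector $\beta^i\ge0$, supported on $F\cup\{i\}$, with
\begin{equation}\label{beta}
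\beta^i_i=1,\qquad\|\beta^i\|_1\le\Gamma,\qquad(\beta^i)^\top A_ku=\sum_{l=j}^kA^{(j)}_{il}u_l .
\end{equation}
Since $(\beta^k)^\top P=(\beta^k)^\top$ and the other rows hold, row $k$ is equivalent to
\[
\psi(h):=(\beta^k)^\top(I+E_h)u-hg-h\sum_{l\in S}A^{(j)}_{kl}u_l=0 .
\]
As $\sum_{l\in S}|A^{(j)}_{kl}|\le g$, the function $\psi$ differs from $(\beta^k)^\top u^0-hg$ by at most $10\Gamma\eta<1/4$. Moreover $1\le(\beta^k)^\top u^0\le\Gamma$. Hence $\psi>0$ at $hg=1/2$ and $\psi<0$ at $hg=2\Gamma$. Fix a zero $h$.

We have $\omega^\top u\ge1-4\Gamma\eta\ge1/2$. Multiply $u$ by $c/\omega^\top u$. The result solves (\ref{hom}) and has $\omega^\top u=c$ and $\|u\|\le12\Theta$. By step (1) it can be reached, so the schedule attains the target $v$.

(4) \emph{Bounds.} By (\ref{hom}), the entries of $hA_ku$ in $F\cup\{k\}$ have modulus at most $2\|u\|$. For $i\in S$, (\ref{beta}) then gives $|h(A_ku)_i|\le(2hd_j+2\Gamma)\|u\|$, and $hd_j\le2\Gamma M^m$. Thus $\|\chi\|\le C\Theta$ on $[t',t'+h]$. Afterwards the first $k$ agents move on a straight line to $v$. Enlarging $K$ gives the stated bound.

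We have added two events and at most $2k$ samples, and $(k-1)k+2k=k(k+1)$. Each of $t'$, $h$ and $T'$ is at least $1/(2d)$, so the spacing follows from the induction hypothesis.
\end{proof}

\begin{theorem}\label{t5}
For $m\ge2$ and $0<\sigma\le1$ there is $K=K(m,\sigma)$ with the following property. Suppose that $\mathcal G$ has a spanning tree, $x(0)$ is $\sigma$-regular and $T\ge K/\alpha$. Then system (\ref{sys}) reaches exact consensus at $T$ under a selective schedule with $2m-1$ events and at most $m^2$ samples. All inter-event times are at least $1/(2d)$, and
\[
\|x(t)-\nu\one\|\le K\|x(0)-\nu\one\|\qquad\text{for all }t\ge0 .
\]
\end{theorem}
\begin{proof}
The vector $x'=U^{-1}e_{m-1}$ has $x'_{m-1}=1$ and $x'_m=0$, so $\|x'-(\xi^\top x')\one\|\ge1/2$. By (\ref{LU}), $\|Ax'\|\le d_{m-1}$. Lemma \ref{l2} gives $1/d_{m-1}\le2C_0/\alpha$.

Scale so that $\|y(0)\|=1$. For $K$ large enough, Lemma \ref{l5} applies with $k=m-1$, $R=1$ and $v=0$. The last row of $W$ is a left null vector of $A$, hence a multiple of $\xi^\top$. So $y_m=-\sum_{i<m}W_{mi}y_i$ is also bounded and vanishes at $T$. Sample all agents at $T$. The total is at most $(m-1)m+m=m^2$ samples.
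\end{proof}

The quadratic count cannot be avoided, even on a directed path.

\begin{theorem}\label{t6}
For all $m\ge2$, $0<\sigma\le1$ and $K\ge1$ there is a weighted directed path on $m$ agents with the following property. From every $\sigma$-regular initial state, every schedule with $\|y(t)\|\le K\|y(0)\|$ for all $t\ge0$ has at least $m(m-1)/2$ samples.
\end{theorem}
\begin{proof}
Let $R>6Km^3/\sigma$ and $a_{k,k+1}=R^{-2k}$ for $k<m$. Elimination keeps the given order, and $p_k=e_{k+1}$. Scale so that $\|y(0)\|=1$. Then $|y_k(0)-y_{k+1}(0)|\ge\sigma$ and $\|\hat y(t)\|\le K$.

We may assume that there are fewer than $m^2$ samples. For $j=1,\dots,m$, the interval $[R^{2j-1},2R^{2j-1}]$ then contains an open interval $I_j$ of length $R^{2j-1}/m^2$ without events. An agent $i<j$ moves by at most $2K$ during $I_j$, so $|\hat y_i-\hat y_{i+1}|\le2Km^2/R$ there. Agent $j$ always has speed at most $2KR^{-2j}$, so $|\hat y_j-y_j(0)|\le4K/R$ on $I_j$. Therefore
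\[
|\hat y_k-y_j(0)|\le3Km^3/R<\sigma/2\qquad\text{on }I_j,\text{ for all }k\le j .
\]
So $\hat y_k$ changes between $I_j$ and $I_{j+1}$ for each $j=k,\dots,m-1$. Agent $k$ is thus sampled at least $m-k$ times. Summing over $k$ proves the claim.
\end{proof}

\section{Examples}
\noindent{\bf Firstly}, take the directed triangle
\[
L=\left[\begin{array}{rrr}-1&1&0\\0&-1&1\\1&0&-1\end{array}\right],\qquad x(0)=(1,0,-1)^\top,\qquad\nu=0 .
\]
The matrix $A$ is normal, with nonzero eigenvalues $(3\pm\mathrm i\sqrt3)/2$, and $|1-h\lambda|\ge1/2$ for both of them. So under any simultaneous rule, the Euclidean norm of $y(t_N)$ is at least $2^{-N}$ times its initial value. Table \ref{tab} gives a selective schedule that reaches exact consensus with three samples. It solves (\ref{G}) with $z=(1,0,0)^\top$, $s_1=s_3=1$ and $T=2$.

\begin{table}[htbp]
\centering
\begin{tabular}{c|c|c|c|c}
\hline
$t$&$x(t)$&agents sampled&new $\hat x$&new $\dot x$\\\hline
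0&$(1,0,-1)$&initial values&$(1,0,-1)$&$(-1,-1,2)$\\
1&$(0,-1,1)$&1, 3&$(0,0,1)$&$(0,1,-1)$\\
2&$(0,0,0)$&3&$(0,0,0)$&$(0,0,0)$\\\hline
\end{tabular}
\caption{Exact consensus on the directed triangle.}\label{tab}
\end{table}

\noindent{\bf Secondly}, take the four-agent network of \cite{YLC},
\[
L=\left[\begin{array}{rrrr}-2&2&0&0\\0&-4&4&0\\0&3&-7&4\\4&0&5&-9\end{array}\right].
\]
The nonzero eigenvalues of $A$ are the roots of $z^3-22z^2+135z-254$, whose discriminant is $-2060$. Two of them are non-real, so for almost every initial state no finite number of simultaneous events gives exact consensus. In the comparison of rules in \cite{YLC}, the best one uses on average $13.18$ events, each sampling four agents, to reach error $10^{-4}$. By Theorem \ref{t3}, eight samples give error zero from every initial state, although the settling time and the overshoot may be larger.

\section{Conclusion}
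We have counted the triggers that the linear consensus protocol needs on digraphs with a spanning tree. For simultaneous triggering, fixed $m\ge3$, large $\kappa$ and small $\eps$, the worst-case number of events has order $\mathcal N(\kappa,\eps)$. For selective triggering, the worst-case cost of exact consensus lies between $2m-3$ and $2m$ samples. For $\sigma$-regular initial states and a sufficiently large overshoot bound that is independent of the weights, it lies between $m(m-1)/2$ and $m^2$ samples.

We have not removed the regularity condition from Theorem \ref{t5}, and the constants in Theorems \ref{t1} and \ref{t5} grow rapidly with $m$. It also remains open how much of the saving survives under noise, or when each agent must decide from local information.

\end{document}
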